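# TOTAL VARIATION MINIMIZATION IN NEARLY $n^{4/3}$ OPERATIONS, AT FIXED PRECISION, UNDER ANY CONVEX CONSTRAINT WITH A FAST PROJECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of minimizing the total variation of an image of $n$ pixels, or an $l^1$-norm, over a convex set known through its Euclidean projector. The side of the image is a power of two, arithmetic is exact, a bound $V$ on the $BV$-norm (or $l^1$-norm) of a solution is given, and an error $\delta V$ is tolerated. Nesterov's smoothing scheme needs of order $n^{3/2}$ operations in the worst case, even for fixed $\delta<1$. We give a deterministic scheme that uses $O(n^{1/3}\delta^{-1}\log n)$ projections, $O(n)$ times as many other operations, and $O(n)$ memory. We also give a randomized scheme whose total cost is $\tilde O(n^{4/3}\delta^{-2/3})$ when $n^{-1/4}\le\delta\le1$ and a projection costs $\tilde O(n)$. In that range we prove that this cost is optimal, up to logarithms, among all algorithms that see the constraint only through its projector. The main tool is a cutting plane procedure, built on least squares, whose rounds can be made about as cheap as a gradient step.

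**Key words.** total variation minimization, $l^1$-norm minimization, Nesterov scheme, cutting planes, sketching, complexity.

**AMS subject classifications.** 65K05, 68Q25, 68U10, 90C25

## 1. Introduction

Many models of image restoration take the constrained form

$$\inf_{u\in K}J(u),\tag{1.1}$$

or the more general form

$$\inf_{u\in\mathbb R^n}\big(J(u)+F(u)\big).\tag{1.2}$$

Here $J$ is the discrete total variation or the $l^1$-norm, $K$ is a closed convex set, and $F$ is a closed proper convex function. Projecting on $K$ often takes only two fast transforms. We ask how many operations suffice to solve (1.1) when nothing else is assumed about $K$.

Weiss, Blanc-Féraud and Aubert [27] applied Nesterov's smoothing [24] to (1.1). They reach precision $\epsilon$ in $O(\sqrt n\,|\bar u-u^0|_2/\epsilon)$ iterations, where $\bar u$ is a solution and $u^0$ the starting point. Related schemes [5, 10] have bounds of the same order. When a fixed scene of bounded variation is sampled on $n$ pixels, both $|\bar u-u^0|_2$ and the $BV$-norm $V$ of $\bar u$ are typically of order $\sqrt n$. The resulting bound for precision $\delta V$ is $n^{3/2}/\delta$ operations. Better bounds are known when one can solve reweighted linear systems [12, 15] or compute proximal steps in the $H^1$ metric [18]. A Euclidean projector provides neither.

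The number of iterations alone is now better understood. Guzmán [16] asked whether smooth convex functions can be minimized over an $l^1$-ball at the rate $1/N^3$ allowed by the lower bound of [17]. This was proved for quadratics in [26], and in general, up to logarithms, in [21, 22]. See [9, 23] for the nonsmooth case. Combined with smoothing, this rate points to about $n^{1/3}\delta^{-2/3}$ iterations for (1.1). However, the methods of [21, 22] solve auxiliary problems over a bundle of past gradients. Merely reading such a bundle at each of $N=n^{1/3}$ iterations costs $nN^2=n^{5/3}$ operations, which is more than the whole scheme of [27].

We show that the gain in iterations can be turned into a gain in running time. Table 1.1 gives the results, which are stated in Theorems 6.4 and 7.1. We know of no earlier bound below $n^{3/2}$ that holds for every constraint with a fast projector.

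TABLE 1.1. *Total cost of precision $\delta V$, up to logarithms, when a projection costs $\tilde O(n)$.*

| Method | Operations | Range |
|---|---|---|
| Smoothing [27] | $n^{3/2}\delta^{-1}$ | $\delta\le1$ |
| Deterministic, $O(n)$ memory | $n^{4/3}\delta^{-1}$ | $\delta\le1$ |
| Randomized | $n^{4/3}\delta^{-2/3}$ | $n^{-1/4}\le\delta\le1$ |
| Randomized | $n^{9/7}\delta^{-6/7}$ | $\delta\le n^{-1/4}$ |
| Lower bound, access by projector only | $n^{4/3}\delta^{-2/3}$ | $n^{-1}\le\delta\le1$ |

The upper bounds come from a result on general composite problems whose solution has a known $l^1$ bound (Theorem 6.3). For these, the rate $\tilde O(1/N^3)$ is reached at an average cost $\tilde O(n)$ per iteration, for all $N\le\sqrt n$.

The rest of the paper is divided as follows.

- Section 2 fixes the notations and the cost model.
- Section 3 lists problems to which the results apply.
- Section 4 shows that the classical schemes do need $n^{3/2}$ operations.
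- Section 5 builds the cutting plane procedure.
- Section 6 combines it with accelerated gradient steps.
- Section 7 proves the lower bound and discusses the limits of the results.

## 2. Notations and definitions

### 2.1. Notations

We write $|\cdot|_p$ for the $l^p$-norm, $\|\cdot\|$ for the Euclidean operator norm, and $\preceq$ for the order on symmetric matrices. Images have $n=4^s$ pixels, with $s\ge1$. Their total variation is $J(u)=\sum_i|(\nabla u)_i|_2$, with the gradient defined in Section 9.1, and

$$\|u\|_{BV}=J(u)+\frac1{\sqrt n}\Big|\sum_iu_i\Big|.$$

When $J$ is the $l^1$-norm, $n$ is arbitrary. The proximal map of $F$ is

$$\operatorname{prox}_{\gamma F}(x)=\arg\min_u\Big(F(u)+\frac{|u-x|_2^2}{2\gamma}\Big).$$

Problem (1.1) is the case of (1.2) in which $F$ is the indicator function of $K$. The proximal map is then the projector $\Pi_K$.

Constants in $O(\cdot)$ are absolute. The notation $\tilde O(\cdot)$ also hides fixed powers of the logarithms of $n$, of the other parameters of the bound, and of $1/\beta$, where $\beta$ is the probability of failure.

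### 2.2. Definitions and some facts on smoothing

DEFINITION 2.1 ($\epsilon$-solution). *A point is an $\epsilon$-solution of (1.2) if its value exceeds the infimum by at most $\epsilon$. For (1.1), it must therefore belong to $K$.*

DEFINITION 2.2 (Cost). *An operation is an exact arithmetic operation, square root, comparison, memory access or uniform random draw. A call to $F$ is one evaluation of $F$ or of its proximal map. Calls are counted separately. When they are included in a total cost, a projection counts for at least $n$ operations.*

Let $\psi_\mu(t)=|t|$ if $|t|\ge\mu$, and $\psi_\mu(t)=\frac{t^2}{2\mu}+\frac\mu2$ otherwise. Put $J_\mu(u)=\sum_i\psi_\mu(|(\nabla u)_i|_2)$ for the total variation, and $J_\mu(u)=\sum_i\psi_\mu(u_i)$ for the $l^1$-norm. In both cases $J_\mu$ is convex, its value and gradient cost $O(n)$ operations, and [24, 27]

$$0\le J_\mu-J\le\frac{n\mu}2,\qquad\nabla J_\mu\text{ is }\frac8\mu\text{-Lipschitz}.\tag{2.1}$$

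## 3. Some applications

The models reviewed in [27] use sets

$$K=\{u:\ |D(Su-u^{\rm obs})|_p\le\alpha\},$$

where $S$ is a transform and $D$ is diagonal with entries in $[0,\infty]$. Suppose that $S$ is orthogonal and that $S$ and $S^T$ cost $O(n\log n)$. This covers the identity, the cosine and real Fourier transforms, and orthogonal wavelets. An exact projection then costs $O(n\log n)$ in the following cases (see the appendix of [27]).

- $p=\infty$, with any weights. This includes the removal of compression artefacts.
- $p=1$, with any weights. This includes impulse noise removal and denoising of wavelet coefficients.
- $p=2$, with weights in $\{0,1,\infty\}$. This includes inpainting, zooming and reconstruction from partial Fourier data.

Deconvolution with periodic boundary conditions is covered in the form (1.2), because the proximal map of a quadratic data term is then diagonal in the Fourier basis.

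## 4. Cost of the classical first order approaches

The cost $n^{3/2}$ of the scheme of [27] does not come from a loose analysis, and no choice of steps or of $\mu$ removes it.

PROPOSITION 4.1. *Let $J$ be the total variation and $K=\{u:\ u(1,j)=1\text{ for all }j\}$. The solution of (1.1) has $BV$-norm $V=\sqrt n$. Consider a scheme that forms its iterates from $0$ by linear combinations, projections on $K$ and evaluations of gradients $\nabla J_\mu$. For any $\delta<1$, it needs at least $\sqrt n-1$ gradients to reach a $\delta V$-solution.*

*Proof.* The solution is the constant $1$. If $u$ vanishes on the lines $i>k$, then $\nabla J_\mu(u)$ vanishes on the lines $i>k+1$. With fewer than $\sqrt n-1$ gradients, every iterate thus vanishes on the last line. If such an iterate lies in $K$, its total variation is at least $\sqrt n$. □

## 5. A new cutting plane procedure

### 5.1. The search problem

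DEFINITION 5.1 (Search procedure). *Let $B>0$, let $m\ge1$ be an integer, and fix an unknown $u^*\in\mathbb R^n$ with $|u^*|_1\le B$. At round $t$, a search procedure proposes a point $z_t$ and receives a unit vector $g_t$. This vector may depend on the points proposed so far, but not otherwise on the random draws of the procedure. The round is valid if*

$$\langle g_t,u^*-z_t\rangle\ge B/m.$$

*The procedure succeeds if, when it halts, at least one round has been invalid.*

THEOREM 5.2.

*(a) There is a deterministic search procedure that always succeeds. It halts within $O(m)$ rounds and $O(m(n+m^3))$ operations, and uses $O(n+m^3)$ memory.*

*(b) There is a randomized search procedure that succeeds with probability at least $1-\beta$. It halts within $\tilde O(m)$ rounds and $\tilde O(m(n+m^2))$ operations.*

That $\tilde O(m)$ rounds suffice follows from the methods of [9, 23]. Our concern is the cost of a round. Cutting plane methods whose rounds cost the square of the dimension are given in [19, 25], but here that would be $n^2$. Sections 5.2 and 5.3 study one algorithm, and Sections 5.4 and 5.5 give its two implementations.

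### 5.2. How to choose the next point?

The algorithm receives nonzero vectors $a_t$ with $|a_t|_2\le1$, in a space $\mathbb R^n\times\mathbb R^{n''}$. The extra coordinates are used only in Section 5.5. We write $v'$ for the first $n$ coordinates of $v$, and identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$.

Some rounds are recorded as *cuts*. They form a set $C$, and each $j\in C$ has an offset $b_j$ and a scale $\kappa_j$. The algorithm also keeps a vector $q$, and an integer $e_i$ for each $i\le n$. For $\lambda\in\mathbb R^C$ we put

$$p=\sum_{j\in C}\lambda_ja_j.$$

A *spring* of stiffness $c$ and position $\pi$ is a term $\frac c2(\lambda_j-\pi)^2$ attached to a cut $j$, or a term $\frac c2(p_i-\pi)^2$ attached to a coordinate $i\le n$. Springs are never removed. Define

$$\mathcal E(\lambda)=\tfrac12|p-q|_2^2+\tfrac12|q'|_2^2+(\text{sum of all springs}),\qquad\Phi(\lambda)=\mathcal E(\lambda)-\sum_{j\in C}b_j\lambda_j.\tag{5.1}$$

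From now on, $\lambda$ is the minimizer of $\Phi$ over all of $\mathbb R^C$. Let $y\in\mathbb R^n$ have entries $y_i=\sum c\,(p_i-\pi)$, the sum being over the springs attached to $i$.

Let $c_j$ be the total stiffness attached to the cut $j$. Let $w_i$ be one plus the total stiffness attached to the coordinate $i$, so that $w_i=1$ for $i>n$. Write $\Omega=\operatorname{diag}(w_i)$, and let $A$ have rows $a_j^T$, $j\in C$. The Hessian of $\Phi$ is $Q=\operatorname{diag}(c_j)+A\Omega A^T$. We also use

$$H=\Omega^{-1}+\sum_{j\in C}\frac{a_ja_j^T}{c_j},\qquad H^{-1}=\Omega-\Omega A^TQ^{-1}A\Omega.\tag{5.2}$$

**Algorithm 1: Search by least squares**

Start with $C=\emptyset$, $q=0$, all $e_i=0$, and no springs. At round $t$:

1. Propose $x_t=q'+y$ and receive $a_t$.
2. Set $b=\langle a_t,\,p-q+y\rangle$.
3. If $b>\langle a_t',x_t\rangle+32$, replace $q$ by $q+a_t/16$. We call this a *correction*.
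   Otherwise set $\kappa_t=16\langle a_t,H^{-1}a_t\rangle^{1/2}$ and $b_t=b$, add $t$ to $C$, and attach to $t$ a spring with $c=\kappa_t^2$ and $\pi=1/\kappa_t$.
4. Recompute $\lambda$.
5. For each $j\in C$ with $\lambda_j<1/(2\kappa_j)$, double $\kappa_j$, then attach to $j$ a spring with $c=\kappa_j^2$ and $\pi=\lambda_j$.
6. For each $i\le n$ with $|p_i|\ge16(2-2^{-e_i})$, increase $e_i$ by one, then attach to $i$ a spring with $c=4^{e_i}$ and $\pi=p_i$.

The springs of steps 5 and 6 vanish at the current minimizer, so they change neither $\lambda$ nor $\min\Phi$. Their role is to keep $\lambda$ positive and $p'$ bounded. The natural point to propose would be $p-q+y$, but it is expensive to form. The corrections, which are perceptron steps, let us propose the cheap point $q'+y$ instead.

### 5.3. How many rounds are needed?

LEMMA 5.3. *A correction lowers $\min\Phi$ by at least $1$. A new cut raises it by at most $1/512$, and receives the weight $\lambda_t=\frac{256}{257\kappa_t}$. In both cases the changes made at step 4 satisfy*

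$$\sum_{j\in C,\ j\ne t}c_j(\Delta\lambda_j)^2+\sum_iw_i(\Delta p_i)^2\le\frac1{256}.\tag{5.3}$$

*Proof.* We have $b-\langle a_t',x_t\rangle=\langle a_t,p-q\rangle-\langle a_t',q'\rangle$. At fixed $\lambda$, a correction therefore changes $\Phi$ by

$$-\frac{b-\langle a_t',x_t\rangle}{16}+\frac{|a_t|_2^2+|a_t'|_2^2}{512}\le-1.$$

The new minimizer satisfies $Q\Delta\lambda=Aa_t/16$. Hence

$$\langle\Delta\lambda,Q\Delta\lambda\rangle=\tfrac1{16}\langle\Delta p,a_t\rangle\le\tfrac1{16}\langle\Delta\lambda,Q\Delta\lambda\rangle^{1/2},$$

which gives (5.3).

For a new cut, leave its spring aside for a moment. By the choice of $b_t$, the remaining part of $\Phi$ has zero gradient at $(\lambda,0)$. Its increase from that point is thus half the left side of (5.3). Fix $\lambda_t=s$ and minimize over the other variables. By (5.2), the left side of (5.3) becomes $s^2\langle a_t,H^{-1}a_t\rangle=\kappa_t^2s^2/256$. It remains to minimize

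$$\frac{\kappa_t^2s^2}{512}+\frac12(\kappa_ts-1)^2.$$

The minimum is at most $1/512$ and is reached at $\kappa_ts=256/257$. □

PROPOSITION 5.4. *Let $x^*\in\mathbb R^n$, and suppose that $\langle a_t',x^*-x_t\rangle\ge64$ in every round played so far. Then there have been at most $2^{13}|x^*|_1$ rounds, there are at most $2^{14}|x^*|_1$ springs, and $|p'|_2^2\le2^8|x^*|_1$.*

*Proof.* Let $k$ be the number of cuts and $k'$ the number of corrections. Let $r$ be the number of springs created at step 5, and let $e=\sum_ie_i$.

1. *Invariants.* We claim that at the end of each round

$$\lambda_j\ge\frac1{2\kappa_j}\quad(j\in C),\qquad|p_i|<16(2-2^{-e_i})\quad(i\le n).\tag{5.4}$$

A new cut satisfies this by Lemma 5.3. Since $c_j\ge\kappa_j^2$ and $w_i\ge4^{e_i}$, (5.3) shows that step 4 moves an old $\lambda_j$ by at most $1/(16\kappa_j)$, and $p_i$ by at most $2^{-e_i}/16$. One application of step 5 or 6 therefore restores (5.4).

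2. *Each additional spring stores energy.* Two springs on the same quantity, with stiffnesses at least $c$ and positions $\pi,\tilde\pi$, have a sum of at least $c(\pi-\tilde\pi)^2/4$.

   On a cut, a spring of stiffness $\kappa^2$ has position at least $7/(8\kappa)$, and the next spring has position less than $1/(2\kappa)$. Two consecutive springs thus have a sum of at least $1/64$.

   On a coordinate, the $l$-th spring has stiffness $4^l$, and its position satisfies
   $$0\le|\pi_l|-16(2-2^{1-l})\le2^{1-l}/16.$$
   So $|\pi_{l+1}-\pi_l|\ge8\cdot2^{-l}$, and two consecutive springs have a sum of at least $16$. Moreover $\frac12(p_i-q_i)^2+\frac12q_i^2\ge p_i^2/4$. We may count this as a spring of stiffness $1/2$ at position $0$. Its sum with the first spring is also at least $16$, because $|\pi_1|\ge16$.

   Each spring belongs to at most two consecutive pairs. Hence

$$\mathcal E\ge\frac r{128}+8e,\qquad\text{and also}\qquad\mathcal E\ge\frac{|p'|_2^2}4.\tag{5.5}$$

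3. *The energy is bounded.* Every cut satisfies $b_j\le\langle a_j',x_j\rangle+32\le\langle a_j',x^*\rangle-32$. By (5.4),
$$\sum_jb_j\lambda_j\le\langle p',x^*\rangle-32\sum_j\lambda_j\le32|x^*|_1-32\sum_j\lambda_j.$$
Initially $\Phi=0$, so Lemma 5.3 gives $\min\Phi\le k/512-k'$. Therefore

$$k'+\mathcal E+32\sum_j\lambda_j\le32|x^*|_1+\frac k{512}.\tag{5.6}$$

4. *Counting the cuts.* At most $r$ cuts carry more than one spring. Among the others, let $k_1$ be the number with $\kappa_j\le32$. Each of these has $32\lambda_j\ge1/2$. Let $C_2$ be the set of those with $\kappa_j>32$, and let $k_2$ be its size.

   With $\Omega$ at its present value, put
   $$H_j=\Omega^{-1}+\sum_{l\in C_2,\ l<j}\frac{a_la_l^T}{\kappa_l^2}.$$
   The matrix $\Omega$ only increases, and $c_l=\kappa_l^2$ has never changed for $l\in C_2$. So the matrix $H$ used to define $\kappa_j$ satisfied $H\succeq H_j$. This gives $\langle a_j,H_j^{-1}a_j\rangle/\kappa_j^2\ge2^{-8}$ for $j\in C_2$, so each added term multiplies the determinant by at least $1+2^{-8}$. Since $\Omega^{-1}\preceq I$,
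   $$\frac{(1+2^{-8})^{k_2}}{\det\Omega}\le\det\Big(I+2^{-10}\sum_{j\in C_2}a_ja_j^T\Big)\le\exp(2^{-10}k_2).$$
   Now $w_i\le5^{e_i}$, so $\log\det\Omega\le2e$. Also $\log(1+2^{-8})\ge3\cdot2^{-10}$. It follows that $k_2\le1024\,e$.

5. *Conclusion.* Put $\sigma=r+k_1+1024\,e$, so that $k\le\sigma$. By (5.5) and (5.6),
$$k'+\frac\sigma{128}\le32|x^*|_1+\frac\sigma{512}.$$
Hence $k'+\sigma\le2^{13}|x^*|_1$. The number of rounds is $k+k'$, and the number of springs is $k+r+e\le2\sigma$. Finally (5.6) gives $\mathcal E\le48|x^*|_1$, and (5.5) then bounds $|p'|_2^2$. □

The resetting of scales and the determinant count in part 4 are adapted from the analytic center method of Atkinson and Vaidya [3].

We now turn to the cost. Suppose that there are $O(T)$ rounds and $O(T)$ springs, and that two services are available.

- **(S1)** At round $t$, give $a_t'$ and the products $\langle a_t,a_j\rangle$ for $j\le t$.
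- **(S2)** After step 4, list the indices $i\le n$ with $|p_i|\ge16$. For each index listed for the first time, give the entries $(a_j)_i$ for $j\le t$.

Only $O(T)$ coordinates carry springs. Outside them, $y=0$ and $w_i=1$. We store the Gram matrix of the $a_j$, their entries on these coordinates, the coefficients of $q$ on the $a_j$, the vector $q'$, and $Q^{-1}$. A new cut adds a row and a column to $Q$, and any other spring adds a matrix of rank one. Each update of $Q^{-1}$ thus costs $O(T^2)$, and so does the computation of $b$, $\kappa_t$, $\lambda$ and $y$. Apart from (S1) and (S2), the whole run takes

$$O\big(T(n+T^2)\big)\text{ operations and }O(n+T^2)\text{ memory}.\tag{5.7}$$

In both implementations we bound the resources used while all rounds are valid. The procedure halts as soon as it would exceed these bounds, or meets an undefined step. Halting then proves that some round was invalid.

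### 5.4. How to run the search with little memory?

Discarding the small entries of $g_t$ hardly changes its product with $u^*$. It may change its product with the proposed point a great deal, because that point need not have a small $l^1$-norm. The next lemma avoids this.

LEMMA 5.5. *Given $g,x\in\mathbb R^n$ with $|g|_2=1$, and $\theta>0$, one can find in $O(n)$ operations a vector $a=\alpha x+v$, with $\alpha\in\mathbb R$, such that $v$ has at most $\theta^{-2}$ nonzero entries and*

$$|a|_2\le1,\qquad\langle a,x\rangle=\langle g,x\rangle,\qquad|g-a|_\infty\le\theta.$$

*Proof.* Let $\alpha$ minimize $\sum_i(\psi_\theta(g_i-\alpha x_i)-\theta/2)$. The derivative is monotone and piecewise affine, with at most $2n$ breakpoints. Its root is found in $O(n)$ operations by repeated median selection [8].

Let $\rho$ be $g-\alpha x$ with its entries clipped to $[-\theta,\theta]$. Put $v=g-\alpha x-\rho$ and $a=g-\rho$. Optimality of $\alpha$ gives $\langle\rho,x\rangle=0$. Thus $\langle\rho,a\rangle=\langle\rho,v\rangle\ge0$, and so $|a|_2\le|g|_2$.

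The minimized sum has nonnegative terms. It is at most $1/(2\theta)$, as one sees by taking $\alpha=0$. Each index with $v_i\ne0$ contributes at least $\theta/2$. □

*Proof of Theorem 5.2 (a).* Run Algorithm 1 with $n''=0$, and propose $z_t=\frac B{128m}x_t$. Obtain $a_t$ from $g_t$ and $x_t$ by Lemma 5.5, with $\theta=1/(2m)$. Put $x^*=128m\,u^*/B$. In a valid round,

$$\langle a_t,x^*-x_t\rangle\ge\langle g_t,x^*-x_t\rangle-\theta|x^*|_1\ge128-64.$$

By Proposition 5.4, there are $O(m)$ rounds and springs as long as all rounds are valid.

We have $a_t=\alpha q+(\alpha y+v)$. The vector $q$ is a known combination of the earlier $a_j$, and $\alpha y+v$ has $O(m^2)$ nonzero entries. The matrix with rows $a_1^T,\dots,a_t^T$ can therefore be stored as the product of a triangular matrix of size $O(m)$ and a matrix with $O(m^3)$ nonzero entries. Adding a row, or multiplying this matrix or its transpose by a vector, costs $O(n+m^3)$. Services (S1) and (S2) need $O(m)$ such products in all. With (5.7), this proves the claim. □

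### 5.5. How to avoid reading the past directions?

Computing all the products $\langle g_t,g_j\rangle$ is too expensive for part (b). Ordinary guarantees for a fixed random sketch do not apply either, since $g_t$ depends on earlier answers. Instead we build a Gram matrix that dominates the true one. The difference will be the Gram matrix of the extra coordinates.

LEMMA 5.6. *Let $T=2^\ell$ with $\ell\ge1$. Unit vectors $g_1,\dots,g_T\in\mathbb R^n$ arrive one at a time, and each may depend on all earlier outputs. Let $G$ be the matrix with these rows. There is a randomized procedure that, on receiving $g_t$, outputs row $t$ of a lower triangular $T\times T$ matrix $R$ in $O(n)+\tilde O(T^2)$ operations. With probability at least $1-\beta$, we have $GG^T\preceq RR^T$ and every row of $R$ has norm at most $5\sqrt\ell$.*

The proof is in Section 9.2.

*Proof of Theorem 5.2 (b).* Put $\Lambda=5\sqrt\ell$, where $\ell\ge1$ is the least integer such that $T=2^\ell>2^{19}m\Lambda$. Then $T=\tilde O(m)$. Apply Lemma 5.6 with $\beta/2$. If the search stops early, complete the sequence arbitrarily for the purpose of the analysis.

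On the event of the lemma, $RR^T-GG^T$ is the Gram matrix of some vectors $h_t\in\mathbb R^T$. The vectors $a_t=(g_t,h_t)/\Lambda$ have norm at most $1$, and their Gram matrix is $RR^T/\Lambda^2$. This provides (S1). The $h_t$ are never computed, since the algorithm uses only the Gram matrix and the first $n$ coordinates.

Propose $z_t=\frac B{64m\Lambda}x_t$, and put $x^*=64m\Lambda\,u^*/B$. Valid rounds satisfy the hypothesis of Proposition 5.4. While all rounds are valid, there are thus fewer than $T$ rounds, at most $2T$ springs, and $|p'|_2^2\le T$.

For (S2) we use the sketch of [11], followed by exact verification as in [6]. Give each coordinate an independent random sign and an independent random bucket among $10T$. The sketch of a vector is the list of its signed bucket sums. The sum in the bucket of $i$, times the sign of $i$, estimates $p_i$ without bias and with variance at most $|p'|_2^2/(10T)\le1/10$. Take the median of $O(\log(nT/\beta))$ independent copies. For a fixed $p'$, all $n$ estimates are then within $1$ of the truth, except with probability $\beta/(2T)$.

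Each $g_t$ is stored and sketched on arrival, in $\tilde O(n)$ operations. By linearity the sketch of $p'$ costs $\tilde O(T^2)$, and reading off the estimates costs $\tilde O(n)$. Any index whose estimate is at least $15$ in absolute value has $|p_i|\ge14$, so there are at most $T$ of them. We compute these $p_i$ exactly, at a cost $O(T)$ each, and obtain the list required by (S2).

To justify treating $p'$ as fixed, consider the ideal run in which (S2) is answered exactly. Its vectors $p'$ are independent of the signs and buckets. By a union bound, the sketch is accurate on all of them up to the first invalid round, except with probability $\beta/2$. On that event the real run agrees with the ideal one, by induction on the rounds. With (5.7), the total cost is $\tilde O(T(n+T^2))$. □

## 6. A new algorithm to minimize the total variation under a general constraint

We first consider $E=f+F$, where $f$ is convex on $\mathbb R^n$ with an $L$-Lipschitz gradient. An *iteration* consists of a bounded number of evaluations of $f$ and $\nabla f$ and of calls to $F$.

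### 6.1. How to obtain a cut from accelerated steps?

A block of $k$ accelerated steps acts like one gradient step on a much smoother function.

LEMMA 6.1. *Let $x\in\mathbb R^n$, $k\ge1$ and $L_k=\frac{4L}{k(k+1)}$. With $k$ iterations, $O(nk)$ other operations and $O(n)$ memory, one can compute $y^+$ and $g$ such that*

$$E(y^+)\le E(u)+\langle g,u-x\rangle-\frac{|g|_2^2}{2L_k}\qquad\text{for all }u.\tag{6.1}$$

This is the standard estimate for the scheme of Auslender and Teboulle [4]. We include the proof in Section 9.3.

In the next algorithm, each block either lowers $E$ or yields a valid round of the search. This alternative comes from [2, 22]. The length $k$ lets us trade rounds of the search for cheap gradient steps.

**Algorithm 2: Halving the error**

Input: a point $y$, a precision $\eta$, a bound $B$, an integer $m$.

Set $k=\lceil2B\sqrt{L/(\eta m^3)}\,\rceil$. Start a search procedure with parameters $B,m$, and let $z$ be its first point. Repeat:

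1. Compute $(y^+,g)$ by Lemma 6.1 at $x=(1-\frac1m)y+\frac1mz$.
2. If $E(y^+)\le E(y)-\frac\eta{2m}$, replace $y$ by $y^+$.
3. Otherwise, stop if $g=0$. If $g\ne0$, give $g/|g|_2$ to the search and let $z$ be its next point.

Stop also when $y$ has been replaced $2m$ times, or when the search halts. Output $y$.

PROPOSITION 6.2. *Let $|u^*|_1\le B$ and $E(u^*)<\infty$. Suppose that the input satisfies $E(y)\le E(u^*)+2\eta$. Then the output satisfies $E(y)\le E(u^*)+\eta$, unless the search halts without succeeding.*

*Proof.* Suppose that the output has $E(y)>E(u^*)+\eta$. Since $E(y)$ never increases, this held throughout the run. Apply (6.1) with $u=(1-\frac1m)y+\frac1mu^*$. By convexity,

$$E(y^+)\le E(y)-\frac\eta m+\frac1m\langle g,u^*-z\rangle-\frac{|g|_2^2}{2L_k}.$$

If $\langle g,u^*-z\rangle\le\frac Bm|g|_2$, the last two terms add up to at most $\frac{L_kB^2}{2m^4}\le\frac\eta{2m}$, and $y$ is replaced. So whenever step 3 is reached, $g\ne0$ and the round is valid.

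Moreover $y$ cannot have been replaced $2m$ times, since that would lower $E(y)$ by $\eta$. The search must therefore have halted with all its rounds valid. □

### 6.2. The general composite case

THEOREM 6.3. *Let $L,B,\epsilon$ be given, with $M=B\sqrt{L/\epsilon}\ge1$. Let $u^*$ be any fixed point with $|u^*|_1\le B$ and $E(u^*)<\infty$. A point $y$ with $E(y)\le E(u^*)+\epsilon$ can be computed*

*(a) deterministically, with $O(N)$ iterations, $O(nN)$ other operations and $O(n)$ memory, where $N=M^{2/3}+Mn^{-1/6}$;*

*(b) with probability at least $1-\beta$, with $\tilde O(N)$ iterations and $\tilde O(nN)$ other operations, where $N=M^{2/3}+M^{6/7}n^{-1/7}$.*

*Proof.* Lemma 6.1 with $k=1$ and $x=0$ gives a point $y$ with

$$E(y)-E(u^*)\le L|u^*|_2^2\le M^2\epsilon.$$

Fix an integer $m$ with $1\le m\le M^{2/3}$. For $i=\lfloor\log_2M^2\rfloor,\dots,1,0$, run Algorithm 2 with $\eta=2^i\epsilon$ and with $m_i=\lceil2^{-i/3}m\rceil$ in place of $m$. In case (b), use fresh random draws in each run and share $\beta$ equally among the runs. By Proposition 6.2, the last point has the required precision.

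By Theorem 5.2, run $i$ uses $O(m_i)$ blocks in case (a) and $\tilde O(m_i)$ in case (b). Each block has length at most $1+2^{1-i/2}Mm_i^{-3/2}$. Up to a constant in (a), and a logarithmic factor in (b), the number of iterations is at most

$$\sum_i\Big(m_i+\frac{2^{-i/2}M}{\sqrt{m_i}}\Big)=O\Big(m+\log M+\frac M{\sqrt m}\Big)=O\Big(\frac M{\sqrt m}\Big).$$

For (a), take $m=\lfloor\min(M^{2/3},n^{1/3})\rfloor$. Then $m_i^3\le n$, so the searches use $O(n)$ memory and $O(n\sum_im_i)$ operations.

For (b), take $m=\lfloor\min(M^{2/3},(nM)^{2/7})\rfloor$. The searches cost $\tilde O(nm+m^3)$, and $m^3\le nM/\sqrt m$. □

In (b), the term $M^{2/3}$ dominates as long as it is at most $\sqrt n$. This is the rate $\tilde O(LB^2/N^3)$ announced in the introduction. In (a), the same rate holds without logarithms for $N\le n^{1/3}$.

### 6.3. Application to the total variation and the $l^1$-norm

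THEOREM 6.4. *Let $J$ be the total variation and $0<\delta\le1$. Suppose that $V$ is given and that (1.2) has a solution $\bar u$ with $\|\bar u\|_{BV}\le V$. A $\delta V$-solution can be computed*

*(a) deterministically, with $O(n^{1/3}\delta^{-1}\log n)$ calls to $F$, $O(n^{4/3}\delta^{-1}\log n)$ other operations and $O(n)$ memory;*

*(b) with probability at least $1-\beta$, with $\tilde O(N)$ calls to $F$ and $\tilde O(nN)$ other operations, where*

$$N=n^{1/3}\delta^{-2/3}+n^{2/7}\delta^{-6/7}.$$

*The first term of $N$ dominates when $\delta\ge n^{-1/4}$. The same statements hold for $J=|\cdot|_1$ and $|\bar u|_1\le V$, without the factors $\log n$ in (a).*

*Proof.* Let $W$ be the orthonormal Haar transform. Both $W$ and $W^T$ cost $O(n)$ operations. By Lemma 9.1, $|W\bar u|_1\le B:=V\log_2n$.

Put $\mu=\delta V/n$. Apply Theorem 6.3 to $J_\mu\circ W^T+F\circ W^T$, with $u^*=W\bar u$, $L=8/\mu$ and $\epsilon=\delta V/2$. The proximal map of $\gamma F\circ W^T$ is $W\circ\operatorname{prox}_{\gamma F}\circ W^T$. By (2.1), the image $u=W^Ty$ satisfies

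$$J(u)+F(u)\le J_\mu(\bar u)+F(\bar u)+\frac{\delta V}2\le J(\bar u)+F(\bar u)+\delta V.$$

Here $M=4\sqrt n\,(\log_2n)/\delta$, which gives the stated counts. For the $l^1$-norm, take $W=I$ and $B=V$. □

For $l^1$-minimization under a constraint, no bound needs to be known in advance.

COROLLARY 6.5. *Let $K\subset\mathbb R^n$ be a nonempty closed convex set whose projector costs $\tilde O(n)$, and let $n^{-1/4}\le\delta\le1$. With probability at least $1-\beta$, a point $u\in K$ with $|u|_1\le(1+\delta)\min_K|\cdot|_1$ can be found in $\tilde O(n^{4/3}\delta^{-2/3})$ operations.*

*Proof.* Let $\bar J$ be the minimum. The number $V=|\Pi_K(0)|_1$ lies in $[\bar J,\sqrt n\,\bar J]$. If $V=0$ we are done. Otherwise compute a $V/4$-solution. If its norm is at most $V/2$, halve $V$ and repeat. After $O(\log n)$ repetitions this test fails, and then $\bar J\le V\le4\bar J$. A last run with $\delta/4$ concludes. □

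## 7. Lower bound and discussion

### 7.1. Optimality of the cost

THEOREM 7.1. *There is an absolute constant $c>0$ with the following property. Let $J$ be the total variation or the $l^1$-norm, and let $V,\delta>0$. Consider a randomized algorithm that accesses $K$ only through at most $N$ projections. Suppose that it returns a $\delta V$-solution of (1.1) with probability at least $2/3$, for every affine $K$ that has a solution of $BV$-norm (respectively $l^1$-norm) at most $V$. Then*

$$N\ge c\min\big(n,\ n^{1/3}\delta^{-2/3}\big)-3.$$

Since a projection counts for at least $n$ operations, this gives the last line of Table 1.1. The exponent is the one suggested by [17]. The use of rotational invariance against adaptive queries follows [7].

*Proof.* We begin with the $l^1$-norm.

1. *The sets.* Let $3\le d\le n/4$. Kashin's theorem [20] provides an absolute constant $c_0>0$ and a linear Euclidean isometry $U:\mathbb R^d\to\mathbb R^{n-2d}$ such that $|Uz|_1\ge c_0\sqrt n\,|z|_2$ for all $z$. Suppose that

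$$600\,d\sqrt{d+1}\;\delta<c_0\sqrt n.\tag{7.1}$$

   We show that $N+2>d/4$. The theorem follows by taking the largest admissible $d$. If there is none, it holds trivially for $c$ small.

   Let $\mathcal N$ be a uniformly random subspace of $\mathbb R^d\times\mathbb R^d$, of dimension either $d+1$ or $d$, and let $P$ be its orthogonal projector. With $h=V/(30d)$, put
   $$K=\Big\{\Big(v+\frac y{\sqrt2},\ v-\frac y{\sqrt2},\ Uz\Big):\ \sum_iv_i=\frac V2,\ \ (y,z)\in\mathcal N,\ \ y_1=h\Big\}.$$
   Every point of $K$ has $l^1$-norm at least $V+c_0\sqrt n\,|z|_2$.

   The projection on $K$ separates in $v$ and $x=(y,z)$. If $\mathbf e$ is the first basis vector, its second part is
   $$x\mapsto Px+\big(h-\langle Px,\mathbf e\rangle\big)\frac{P\mathbf e}{|P\mathbf e|_2^2}.$$
   So with $N+2$ products by $P$ we can run the algorithm and test whether its output lies in $K$ and satisfies $|z|_2\le\delta V/(c_0\sqrt n)$.

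2. *The test separates the two dimensions.* Recall that a uniform unit vector $\xi\in\mathbb R^D$, $D\ge3$, satisfies $|\xi_1|\ge1/(20\sqrt D)$ with probability at least $0.95$.

   If $\dim\mathcal N=d+1$, then $\mathcal N\cap\{z=0\}$ is a uniformly distributed line of $\mathbb R^d$. With probability at least $0.95$, its point with $y_1=h$ has $|y|_1\le20dh\le V/\sqrt2$. We can then choose $v_i\ge|y_i|/\sqrt2$ with $\sum_iv_i=V/2$, so the minimum over $K$ equals $V$. The test thus passes with probability at least $0.95\cdot\frac23>0.63$.

   If $\dim\mathcal N=d$, then $\mathcal N^\perp$ meets $\{y_2=\dots=y_d=0\}$ in a uniformly distributed line of $\mathbb R^{d+1}$. Let $\xi$ be a unit vector on it. Orthogonality to $\xi$ forces $|z|_2\ge h|\xi_1|$ on $K$. By (7.1), the test passes with probability at most $0.05$.

3. *Few products cannot separate them.* Consider $t\le d/4$ adaptive products by $P$. The span of the past queries and answers is invariant under $P$, and $P$ is known on it. So we may assume that each query $x$ is a unit vector orthogonal to that span.

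   After $j$ queries the span has dimension $2j$ almost surely. By rotational invariance, conditionally on the past, $P$ is a uniform projector of rank $\dim\mathcal N-j$ on its orthogonal complement. Hence
   $$Px=\gamma x+\sqrt{\gamma(1-\gamma)}\;\tilde x,$$
   where $\tilde x$ is a uniform unit vector orthogonal to the span and to $x$, independent of $\gamma$. With $a=(d-j)/2$, the law of $\gamma$ is $\mathrm{Beta}(a,a)$ if $\dim\mathcal N=d$, and $\mathrm{Beta}(a+\frac12,a-\frac12)$ otherwise. The relative entropy of the first law with respect to the second is
   $$\log\frac{\Gamma(a+\frac12)\Gamma(a-\frac12)}{\Gamma(a)^2}\le\log\frac a{a-\frac12}\le\frac1{d-j-1},$$
   where we used $\Gamma(a+\frac12)^2\le a\Gamma(a)^2$.

   The relative entropy of the two transcripts is therefore at most $t/(d-t)\le1/3$. By Pinsker's inequality, the two probabilities of passing any test differ by at most $\sqrt{1/6}<0.58$. With part 2, this proves $N+2>d/4$.

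4. *The total variation.* Place the entries of a vector $x$ on the $(\sqrt n/2-1)^2$ pixels whose two indices are even and less than $\sqrt n$, and put zero elsewhere. This is a Euclidean isometry. The image has $J=(2+\sqrt2)|x|_1$ and $BV$-norm at most $4|x|_1$. An algorithm for the total variation with parameters $V,\delta$ thus solves the $l^1$ problem with parameters $V/4,\,2\delta$. □

### 7.2. Discussion

**7.2.1. When the gain appears.** The bound of [27] depends on $|\bar u-u^0|_2$, and ours on $V$. The gain is largest when these are comparable, as for finely sampled piecewise smooth scenes. For a strongly textured solution, with $J(\bar u)$ of order $n$ and $|\bar u-u^0|_2$ of order $\sqrt n$, the bound of [27] is $O(1/\delta)$ iterations. It is then the better one at fixed $\delta$.

**7.2.2. What is not proved.** The results are asymptotic. The constants obtained in Section 5 are large, and we report no numerical experiments. We have not analysed rounding errors or inexact projections, which constrained deconvolution would require. The randomized scheme stores its past directions, so its memory is not linear. Theorem 7.1 does not apply to algorithms that use an explicit description of $K$.

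## 8. Conclusion

Under any convex constraint with a fast projector, the total variation can be minimized to a fixed fraction of a given $BV$ bound in $\tilde O(n^{4/3})$ operations, deterministically and with linear memory. With randomization the cost is $\tilde O(n^{4/3}\delta^{-2/3})$ for $n^{-1/4}\le\delta\le1$, and this is optimal up to logarithms for access by projection.

Two questions remain open. One is the exact cost for $\delta<n^{-1/4}$. The other is whether the optimal dependence on $\delta$ can be reached with linear memory.

## 9. Appendix

### 9.1. Discretization and Haar coefficients

For $1\le i,j\le\sqrt n$ we use

$$(\nabla u)(i,j)=\big(u(i+1,j)-u(i,j),\ u(i,j+1)-u(i,j)\big),$$

where a difference is zero if it leaves the grid. The following estimate is classical. See [14] for sharper ones.

LEMMA 9.1. *The orthonormal Haar transform satisfies $|Wu|_1\le\|u\|_{BV}\log_2n$.*

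*Proof.* A dyadic square $S$ of side $l\ge2$ carries three Haar functions, with values $\pm1/l$. For each of them, the pixels of $S$ form pairs of opposite signs, at distance $l/2$ along one axis. Write the difference across a pair as a sum of differences between neighbours. Each of these is used by at most $l/2$ pairs. The coefficient is therefore at most $\frac12\sum_{i\in S}|(\nabla u)_i|_2$ in absolute value.

Each of the $\frac12\log_2n$ scales thus contributes at most $\frac32J(u)$. The remaining coefficient is $\sum_iu_i/\sqrt n$. □

### 9.2. Proof of Lemma 5.6

For a dyadic interval $I\subset\{1,\dots,T\}$, let $R_I$ be the corresponding principal submatrix of $R$, and let $G_I$ consist of the corresponding rows of $G$. Put $\rho_j=\frac{\ell+j}{2\ell}$, which lies in $[\frac12,1]$ for $0\le j\le\ell$.

1. *Construction.* Set $R_{tt}=3$. Let $I$ have length $2^{j+1}$, with first half $I_-$ and second half $I_+$. The matrix $Y=R_{I_-}^{-1}G_{I_-}$ is determined before the rounds of $I_+$, although we never form it. For $t\in I_+$ we compute an estimate $Yg_t+\xi_t$ of $Yg_t$. The entries of row $t$ of $R$ in the columns $I_-$ are this estimate divided by $\rho_j^2$. This defines $R$, with at most $\ell$ estimates per round.

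2. *The estimates.* Let $w\ge1$ be an integer, $\eta=1/(6\ell\sqrt w)$ and $r=\lceil10wT/\eta^2\rceil$. As in [13], draw an index $i$ with probability $(g_t)_i^2$, and form the $i$-th basis vector divided by $(g_t)_i$. This vector has mean $g_t$ and second moment matrix at most the identity.

   Let $\tilde g$ be the average of $r$ independent draws. Computing $Y\tilde g$ takes $r$ columns of $G_{I_-}$ and one triangular solve. Compute $w$ independent copies of $Y\tilde g$. Keep one that is within $2\eta$ of more than half of the copies, or any copy if there is no such one. For $w=O(\log(T/\beta))$, a round costs $O(n)+\tilde O(T^2)$.

3. *The errors.* Suppose that $\|Y\|\le1$. Given the past and $g_t$, the error of one copy has second moment matrix of norm at most $1/r$. Its mean square norm is at most $T/r$, so its norm is at most $\eta$ with probability at least $0.9$. By Hoeffding's inequality, more than half of the copies are this accurate, except with probability $\exp(-0.3w)$. In that case $|\xi_t|_2\le3\eta$.

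   Since the estimate is always one of the $w$ copies, the conditional mean of $\xi_t\xi_t^T$ has norm at most $w/r$. Let $X_t=\xi_t\xi_t^T/(9\eta^2)$ if $|\xi_t|_2\le3\eta$, and $X_t=0$ otherwise. Since $\exp x\le1+2x$ on $[0,1]$, the conditional mean of $\exp X_t$ has norm at most $1+1/T$.

   Following [1], apply repeatedly the Golden–Thompson inequality $\operatorname{tr}\exp(S+X)\le\operatorname{tr}(\exp S\,\exp X)$. This gives
   $$\mathbb E\operatorname{tr}\exp\Big(\sum_{t\in I_+}X_t\Big)\le3T.$$
   So $\|\sum_tX_t\|\le w$, except with probability $3T\exp(-w)$.

   Let $\Xi$ have rows $\xi_t^T$, $t\in I_+$. Choose $w=O(\log(T/\beta))$ and take a union bound. With probability at least $1-\beta$, for every $I$,

$$\|Y\|\le1\quad\Longrightarrow\quad\|\Xi\|\le3\eta\sqrt w=\frac1{2\ell}.\tag{9.1}$$

4. *Induction on the scale.* Assume (9.1). Let $\hat G$ be $G$ with the $T\times T$ identity matrix appended as extra columns, and put $Z_I=R_I^{-1}\hat G_I$. Both $R_I^{-1}G_I$ and $R_I^{-1}$ are submatrices of $Z_I$. We claim that $\|Z_I\|\le\rho_j$ whenever $I$ has length $2^j$.

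   For $j=0$ the norm is $\sqrt2/3\le\frac12$. Assume the claim for $I_-$ and $I_+$, and write $Z_\pm$ for their matrices and $\rho=\rho_j$. Then $\|Y\|\le\rho$, so (9.1) applies. The appended parts of distinct rows of $\hat G$ are orthogonal, so the lower left block of $R_I$ equals $(\hat G_{I_+}Z_-^T+\Xi)/\rho^2$. With $S=Z_-^TZ_-/\rho^2$, block substitution gives
   $$Z_I=\begin{pmatrix}Z_-\\ Z_+-Z_+S\end{pmatrix}-\begin{pmatrix}0\\ \rho^{-2}R_{I_+}^{-1}\,\Xi\,Z_-\end{pmatrix}.$$
   The eigenvalues of $S$ lie in $[0,1]$, where $s+(1-s)^2\le1$. Hence, for every $v$,
   $$|Z_-v|_2^2+|Z_+(v-Sv)|_2^2\le\rho^2\big(\langle v,Sv\rangle+|v-Sv|_2^2\big)\le\rho^2|v|_2^2.$$
   So the first matrix has norm at most $\rho$. The second has norm at most $\|\Xi\|$. Therefore $\|Z_I\|\le\rho_j+\frac1{2\ell}=\rho_{j+1}$.

   For the whole interval we obtain $\|R^{-1}G\|\le1$, that is, $GG^T\preceq RR^T$. Each of the at most $\ell$ off-diagonal blocks of a row has norm at most $(\rho+\frac12)/\rho^2\le4$. The squared norm of the row is at most $9+16\ell\le25\ell$. □

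### 9.3. Proof of Lemma 6.1

Start from $y^0=z^0=x$. For $j=0,\dots,k-1$, put $\theta_j=\frac2{j+2}$, $\gamma_j=\frac{j+1}{2L}$ and

$$v^j=(1-\theta_j)y^j+\theta_jz^j,\qquad z^{j+1}=\operatorname{prox}_{\gamma_jF}\big(z^j-\gamma_j\nabla f(v^j)\big),\qquad y^{j+1}=(1-\theta_j)y^j+\theta_jz^{j+1}.$$

Let $f_j\le f$ be the tangent affine function of $f$ at $v^j$. We have $y^{j+1}-v^j=\theta_j(z^{j+1}-z^j)$ and $L\theta_j\le1/\gamma_j$. Smoothness of $f$ and convexity of $F$ give

$$E(y^{j+1})\le(1-\theta_j)E(y^j)+\theta_j\Big(f_j(z^{j+1})+F(z^{j+1})+\frac{|z^{j+1}-z^j|_2^2}{2\gamma_j}\Big),$$

where the first term is absent for $j=0$. The point $z^{j+1}$ minimizes the strongly convex function in the bracket. So, for any $u$ with $E(u)<\infty$, the bracket is at most

$$E(u)+\frac{|u-z^j|_2^2-|u-z^{j+1}|_2^2}{2\gamma_j}.$$

Subtract $E(u)$, multiply by $(j+1)(j+2)/2$, and sum over $j$. The sum telescopes to

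$$E(y^k)-E(u)\le\frac{L_k}2\big(|u-x|_2^2-|u-z^k|_2^2\big).$$

This is (6.1) with $y^+=y^k$ and $g=L_k(z^k-x)$. □

## References

[1] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 48, 2002.

[2] Z. Allen-Zhu and L. Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. *Proc. ITCS*, 2017.

[3] D. S. Atkinson and P. M. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. *Math. Program.*, 69, 1995.

[4] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 16, 2006.

[5] S. Becker, J. Bobin, and E. Candès. NESTA: a fast and accurate first-order method for sparse recovery. *SIAM J. Imaging Sci.*, 4, 2011.

[6] J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. *Proc. STOC*, 2020.

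[7] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *Proc. COLT*, 2020.

[8] P. Brucker. An $O(n)$ algorithm for quadratic knapsack problems. *Oper. Res. Lett.*, 3, 1984.

[9] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[10] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 40, 2011.

[11] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Proc. ICALP*, 2002.

[12] H. H. Chin, A. Madry, G. L. Miller, and R. Peng. Runtime guarantees for regression problems. *Proc. ITCS*, 2013.

[13] K. L. Clarkson, E. Hazan, and D. P. Woodruff. Sublinear optimization for machine learning. *J. ACM*, 59, 2012.

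[14] A. Cohen, R. DeVore, P. Petrushev, and H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.*, 121, 1999.

[15] A. Ene and A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. *Proc. ICML*, 2019.

[16] C. Guzmán. Open problem: the oracle complexity of smooth convex optimization in nonstandard settings. *Proc. COLT*, 2015.

[17] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 31, 2015.

[18] M. Jacobs, F. Léger, W. Li, and S. Osher. Solving large-scale optimization problems with a convergence rate independent of grid size. arXiv:1805.09453, 2018.

[19] H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. *Proc. STOC*, 2020.[20] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 1977.

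[21] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[22] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

[23] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

[24] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103, 2005.

[25] Optimal oracle complexity across all dimensions with quadratic work per iteration. Preprint, arXiv:2612.37288, 2026.

[26] Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.

[27] P. Weiss, L. Blanc-Féraud, and G. Aubert. Efficient schemes for total variation minimization under constraints in image processing. *SIAM J. Sci. Comput.*, 31, 2009.
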